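# Near-Tight Outer-Iteration Bounds for Nonconvex–Strongly-Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-loop methods for smooth bilevel problems with a strongly convex lower level, including the Newton-based framework NBO, reach $\|\nabla\Phi\|^2\le\epsilon$ in $O(\kappa^3/\epsilon)$ outer iterations, where $\kappa$ is the condition number. We determine how far any inner loop can improve this rate, for exact oracles, small $\epsilon$ and large upper-level dimension $m$. With the oracles of NBO and at most $m^{1/4}$ queries, the rate is optimal up to a polylogarithmic factor in $\kappa$. Adding the transposed Jacobian-vector product lowers it to $O(\kappa^2/\epsilon)$, without raising the order of NBO's oracle counts. This new rate is optimal among methods that make at most $\exp(m^{1/4})$ queries, even to derivatives of every order. With unlimited queries, the optimal rate is $\Theta(\kappa/\epsilon)$. All three lower bounds hold for randomized algorithms.

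## 1. Introduction

Hyperparameter selection, data reweighting and meta-learning all tune one variable through the solution of a training problem in another. Their common form is

$$\min_{x\in\mathbb R^m}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^n}g(x,y).\tag{1}$$

We take $g(x,\cdot)$ to be strongly convex and allow $\Phi$ to be nonconvex. The hypergradient is

$$\nabla\Phi(x)=\nabla_1f-\nabla^2_{12}g\;u^*(x),\qquad u^*(x)=[\nabla^2_{22}g]^{-1}\nabla_2f,\tag{2}$$

with all derivatives evaluated at $(x,y^*(x))$. A point is *$\epsilon$-optimal* if $\|\nabla\Phi(x)\|^2\le\epsilon$.

A double-loop method fixes $x$, works on $y$ and $u$, and then moves $x$. Ji et al. (2022) showed that inner loops improve the guarantees for such methods. Dong et al. (2025) proposed NBO, whose inner loop computes inexact Newton steps for $y$ and $u$ from one Hessian. It needs only $O(\kappa^3/\epsilon)$ gradients, a factor $\kappa\log\kappa$ fewer than its predecessors.

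The number of outer iterations did not improve, however. In Table 1 of Dong et al. (2025) it is $O(\kappa^3/\epsilon)$ for AID-BiO (Ji et al., 2021), AmIGO (Arbel & Mairal, 2022), F²SA (Kwon et al., 2023; Chen et al., 2025) and NBO alike. This number counts the upper-level configurations at which the problem must be set up, so it matters whenever changing $x$ is expensive.

The known lower bounds count queries instead. They are $\Omega(\kappa^{5/2}/\epsilon)$ for deterministic methods (Chen et al., 2026) and $\Omega(\kappa^2/\epsilon)$ for randomized methods with exact gradients (Gu et al., 2026). As stated, they do not restrict a method that makes many queries at each $x$. We therefore ask how many outer iterations remain necessary when the inner loop can be designed freely.

### 1.1. Contributions

Under the assumptions of NBO, the exponent of $\kappa$ is 3, 2 or 1, depending on what the inner loop may do. The lower bounds below are for small $\epsilon$ and for $m$ at least a fixed power of $\kappa/\epsilon$.

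- With gradients and the products $\nabla^2_{22}g\,v$ and $\nabla^2_{12}g\,v$, every randomized algorithm making at most $m^{1/4}$ queries needs $\kappa^3/(\epsilon\,\mathrm{polylog}\,\kappa)$ outer iterations. So no inner loop of dimension-independent length built from these oracles improves the exponent of NBO.

- The transposed product $\nabla^2_{21}g\,v'$ removes this barrier. We give an anchored version of NBO with $O(\kappa^2/\epsilon)$ outer iterations. We prove a matching lower bound for algorithms that make up to $\exp(m^{1/4})$ queries to derivatives of all orders.

- With unlimited queries, $\Theta(\kappa/\epsilon)$ outer iterations are necessary and sufficient.

### 1.2. Notation

Subscripts 1 and 2 refer to $x$ and $y$. Thus $\nabla^2_{12}g\in\mathbb R^{m\times n}$ and $\nabla^2_{21}g=(\nabla^2_{12}g)^\top$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. For a smooth function, $|F|_j:=\sup\|\nabla^jF\|$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

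## 2. Anchored Bilevel Optimization Framework

### 2.1. Outer Iterations and Oracles

In outer iteration $r$, an algorithm selects an *anchor* $a^r\in\mathbb R^m$. It then makes adaptive queries at points $(x,y)$ with $x\in\{a^1,\dots,a^r\}$ and $y$ arbitrary. Its final output may be any point of $\mathbb R^m$.

All choices are measurable functions of the past answers and a random seed. On every run the algorithm uses at most $K$ outer iterations and $q$ queries in total. We consider three oracles.

- The **one-sided** oracle returns $f,g,\nabla f,\nabla g,\nabla^2_{22}g\,v$ and $\nabla^2_{12}g\,v$ for a chosen $v\in\mathbb R^n$.
- The **two-sided** oracle also returns $\nabla^2_{21}g\,v'$ for a chosen $v'\in\mathbb R^m$.
- The **local** oracle returns the values and all existing derivatives of $f$ and $g$ at $(x,y)$.

The methods named in Section 1 use the one-sided oracle. The transposed product is a directional derivative of $\nabla_2g$, so automatic differentiation computes it at the same order of cost as the other products.

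### 2.2. Hypergradient Approximation

We estimate $\nabla\Phi(x)$ using derivatives taken at an anchor $a$ near $x$. Let $P$ be a polynomial of degree $O(\sqrt\kappa)$ with $|1-\nu P(\nu)|\le1/4$ on $[1/\kappa,1]$, as provided by Chebyshev iteration. Given $(x,y,u)$, put $H=\nabla^2_{22}g(a,y)$ and $J=\nabla^2_{12}g(a,y)$, and define

$$\begin{aligned}
y^+&=y-P(H)\big[\nabla_2g(a,y)+J^\top(x-a)\big],\\
u^+&=u-P(H)\big[Hu-\nabla_2f(a,y)\big],\\
d_x&=\nabla_1f(a,y)-Ju.
\end{aligned}\tag{3}$$

For $a=x$, these are the updates of NBO with a Chebyshev solver. The term $J^\top(x-a)$ is the classical predictor of continuation methods (Allgower & Georg, 1990). It makes $y$ follow $y^*(x)$ rather than $y^*(a)$, which may be $\kappa\|x-a\|$ away.

**Lemma 2.1.** *Under Assumption 3.1 below, with $\Delta=\|x-a\|+\|y-y^*(x)\|$,*

$$\begin{aligned}
\|y^+-y^*(x)\|&\le\tfrac14\|y-y^*(x)\|+\kappa\Delta^2,\\
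\|u^+-u^*(x)\|&\le\tfrac14\|u-u^*(x)\|+\tfrac52\kappa^2\Delta,\\
\|d_x-\nabla\Phi(x)\|&\le\|u-u^*(x)\|+2\kappa\Delta.
\end{aligned}$$

A step of length $\alpha$ in $x$ can already move $y^*$ by $\kappa\alpha$. An anchor that is $\kappa$ steps old therefore adds no error of larger order.

### 2.3. Description of the Algorithm

> **Algorithm 1: Anchored NBO (A-NBO)**
>
> **Input:** $(x,y,u)$ initialized as in Appendix B; step length $\alpha$; inner length $T$.
>
> In each outer iteration, set $a=x$ and repeat the following $T$ times.
>
> 1. Compute $y^+,u^+,d_x$ from (3).
> 2. If $\|d_x\|\le\frac34\sqrt\epsilon$, return $x$.
> 3. Set $(x,y,u)\leftarrow(x-\alpha d_x/\|d_x\|,\ y^+,\ u^+)$.

Between anchors, $x$ is only a stored vector, and no oracle is evaluated at it.

## 3. Convergence Analysis

### 3.1. Assumptions

**Assumption 3.1.** Let $\kappa\ge16$ and $\mu=1/\kappa$.

(a) $g(x,\cdot)$ is $\mu$-strongly convex for every $x$.

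(b) $\nabla g$, $\nabla^2_{22}g$ and $\nabla^2_{12}g$ are 1-Lipschitz.

(c) $\nabla f$ is 1-Lipschitz, $\|\nabla_2f(x,y^*(x))\|\le1$, and $\|\nabla_1f(x,y)\|\le1$.

(d) $\Phi(0)-\inf\Phi\le1$ and $\|y^*(0)\|\le1$.

Parts (a)–(c) are the deterministic assumptions of Dong et al. (2025) with normalized constants, and (d) normalizes the starting point. Our upper bounds need the matrix conditions in (b) only in operator norm. Our hard problems satisfy them in Frobenius norm.

### 3.2. Upper Bounds

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $0<\epsilon\le1$. Run A-NBO from $x=0$ with $\alpha=\sqrt\epsilon/(100\kappa^3)$ and $1\le T\le\lceil\kappa\rceil$.*

*(a) It returns an $\epsilon$-optimal point within $1+205\kappa^3/(T\epsilon)$ outer iterations. For $T=\lceil\kappa\rceil$, this is $O(\kappa^2/\epsilon)$.*

*(b) It uses $O(\kappa^3/\epsilon)$ gradients, Jacobian-vector products and transposed products, and $O(\kappa^{3.5}/\epsilon)$ Hessian-vector products.*

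The counts in (b) are of no larger order than those of NBO-CG. For $T=1$ no transposed product is needed, and we recover the rate of NBO.

**Theorem 3.3.** *Suppose Assumption 3.1 holds and $0<\epsilon\le1$. A deterministic algorithm finds an $\epsilon$-optimal point in $O(\kappa/\epsilon)$ outer iterations with $(\kappa/\epsilon)^{O(m)}$ two-sided queries.*

### 3.3. Lower Bounds

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge16$, $0<\epsilon\le1/C$ and $m\ge(\kappa/\epsilon)^C$. Consider a randomized algorithm of one of these kinds.*

*(a) It uses the one-sided oracle, $q\le m^{1/4}$, and $K\le\kappa^3/(\epsilon\log^C\kappa)$. In this case we also require $\epsilon\le\log^{-C}\kappa$.*

*(b) It uses the local oracle, $q\le\exp(m^{1/4})$, and $K\le\kappa^2/(C\epsilon)$.*

*(c) It uses the local oracle, $q$ is unlimited, and $K\le\kappa/(C\epsilon)$.*

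*Then there is a $C^\infty$ problem satisfying Assumption 3.1, with $n\le2m+1$, on which the output is $\epsilon$-optimal with probability at most $1/5$.*

**Table 1.** Outer iterations needed for an $\epsilon$-optimal point. Lower bounds hold in the ranges of Theorem 3.4, and $\widetilde\Omega$ hides powers of $\log\kappa$.

| Algorithms | Oracle | Queries | Outer iterations |
|---|---|---|---|
| AID-BiO, AmIGO, F²SA, NBO | one-sided | dimension-free | $O(\kappa^3/\epsilon)$ |
| Any (Theorem 3.4(a)) | one-sided | $\le m^{1/4}$ | $\widetilde\Omega(\kappa^3/\epsilon)$ |
| A-NBO (Theorem 3.2) | two-sided | $O(\kappa^{3.5}/\epsilon)$ | $O(\kappa^2/\epsilon)$ |
| Any (Theorem 3.4(b)) | local | $\le\exp(m^{1/4})$ | $\Omega(\kappa^2/\epsilon)$ |
| Theorem 3.3 | two-sided | $(\kappa/\epsilon)^{O(m)}$ | $O(\kappa/\epsilon)$ |
| Any (Theorem 3.4(c)) | local | unlimited | $\Omega(\kappa/\epsilon)$ |

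**Remark 3.5.** Some limit on $q$ is necessary in (a), because $n$ one-sided queries determine $\nabla^2_{12}g$ at a point and so simulate the transposed product. Theorem 3.3 shows that a limit is also necessary in (b).

**Remark 3.6.** An algorithm that makes $q$ queries at arbitrary points needs at most $q$ anchors. In its range of parameters, part (a) therefore also gives $\widetilde\Omega(\kappa^3/\epsilon)$ total queries. This improves the $\Omega(\kappa^{5/2}/\epsilon)$ bound of Chen et al. (2026) for the same oracle, and it covers randomized algorithms. Our lower levels are not quadratic; their bound is nearly tight for quadratic ones.

### 3.4. Proof Sketch

For Theorem 3.2, Lemma 2.1 keeps the hypergradient error below $0.22\sqrt\epsilon$ for $\kappa$ steps on one anchor. For Theorem 3.3, one anchor determines the *values* of $\Phi$ within distance $\rho$ up to an error $O(\kappa\rho^2)$. Exhaustive search then finds a ball of radius $\Theta(\sqrt\epsilon/\kappa)$ in which little descent remains, and A-NBO must stop inside it.

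The lower bounds hide $N$ orthonormal directions $\theta_i$, and no point is $\epsilon$-optimal unless it correlates with $\theta_N$. Each direction has a *position* $z_i$ and a *gate* $\xi_i$. While both are small, the problem is locally independent of them.

We arrange that gate $i+1$ cannot be opened until an anchor has moved along $\theta_i$. In (b) and (c), the gate is a coordinate of $x$. In (a), it is a coordinate of a randomly rotated copy of $x$ inside $y$, and one-sided products apply that rotation only in the wrong direction.

It remains to make $N$ large. The lower level can magnify $x$ by $\kappa$, which gains a factor $\kappa^2$. A scalar lower-level variable $t$ can magnify a function $h$ by $\kappa$, provided that $g$ contains a term equal to $t\,h$ near $t=0$. Such a term must have bounded third derivatives, and a plain cutoff in $t$ fails when $h$ is large. We keep only the active block of the chain in $h$ and pass the accumulated descent to a smoother function. Part (b) does this once, and part (a) does it on $O(\log\log\kappa)$ scales.

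## 4. Conclusion

In high dimension, the outer rate of NBO is essentially the best that its oracles allow with a dimension-free number of queries. One transposed product improves it by a factor $\kappa$. A second factor $\kappa$ is available, but not with polynomially many queries. These gains reduce the number of anchors, not the total oracle cost. We leave open whether the polylogarithmic loss in Theorem 3.4(a) can be removed.

## References

- Allgower, E. and Georg, K. *Numerical Continuation Methods*. Springer, 1990.
- Arbel, M. and Mairal, J. Amortized implicit differentiation for stochastic bilevel optimization. ICLR, 2022.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Boullé, N., Halikias, D., Otto, S., and Townsend, A. Operator learning without the adjoint. *JMLR*, 2024.
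- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Chen, L., Ji, K., and Zhang, J. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2026 version.
- Chen, L., Ma, Y., and Zhang, J. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025.
- Dereziński, M., Epperly, E., and Meyer, R. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Doikov, N., Chayti, E. M., and Jaggi, M. Second-order optimization with lazy Hessians. ICML, 2023.
- Dong, Y., Yang, J., Yao, W., and Zhang, J. Efficient curvature-aware hypergradient approximation for bilevel optimization. ICML, 2025.
- Drusvyatskiy, D. and Paquette, C. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.
- Gu, Z., Wu, Q., and Yang, J. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
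- Ji, K. Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656, 2025.
- Ji, K., Liu, M., Liang, Y., and Ying, L. Will bilevel optimizers benefit from loops. NeurIPS, 2022.
- Ji, K., Yang, J., and Liang, Y. Bilevel optimization: Convergence analysis and enhanced design. ICML, 2021.
- Kwon, J., Kwon, D., Wright, S., and Nowak, R. A fully first-order method for stochastic bilevel optimization. ICML, 2023.
- Pan, L. and Yang, J. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- Rangan, S., Schniter, P., and Fletcher, A. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

## Appendix A. More Related Works

**Algorithms.** Reusing derivative information over several steps is the idea behind lazy Hessian methods (Doikov et al., 2023). Those methods still evaluate gradients at each new iterate, whereas A-NBO freezes the $x$-argument of every oracle. The model in Theorem 3.3 is in the spirit of the prox-linear method (Drusvyatskiy & Paquette, 2019).

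**Lower bounds.** We use zero-chains and random rotations as in Carmon et al. (2020), and smooth selectors of the kind used by Arjevani et al. (2023). Magnifying $x$ through the lower level appears in Ji (2025) and Chen et al. (2026).

The closest constructions are those of Gu et al. (2026) and Pan & Yang (2026). They move the active link of a chain into the lower level in order to hide it in noise. Gu et al. also use a cutoff and a compensating term, as we do in (6). The new ingredients here are gates that only an anchor can open and the multiscale recursion of Lemma C.3.

Separations between one-sided and two-sided products are known in numerical linear algebra (Boullé et al., 2024; Dereziński et al., 2026).

## Appendix B. Initialization Strategy

At its starting point $x$, A-NBO requires

$$\|y-y^*(x)\|\le2\kappa\alpha,\qquad\|u-u^*(x)\|\le16\kappa^3\alpha.\tag{4}$$

Both conditions can be reached with the single anchor $a=x$. We have $\|y^*(x)\|\le1+\kappa\|x\|$, and all starting points used below have norm polynomial in $\kappa/\epsilon$. So $O(\kappa\log(\kappa/\epsilon))$ gradient steps on $g(x,\cdot)$ from $y=0$ give the first inequality.

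Now fix $y$ and repeat the $u$-update of (3) from $u=0$. The initial error is at most $\kappa$, and by Lemma 2.1 it obeys $e^+\le e/4+5\kappa^3\alpha$. Hence $O(\log(\kappa/\epsilon))$ repetitions give the second inequality.

## Appendix C. Detailed Proofs

We use the standard bounds proved in the appendix of Dong et al. (2025): $\|u^*\|\le\kappa$, the map $y^*$ is $\kappa$-Lipschitz, and $u^*$ is Lipschitz with constant $\kappa(1+\kappa)^2\le4\kappa^3$. By (2), they imply that $\|\nabla\Phi\|\le2\kappa$ and that $\nabla\Phi$ is $8\kappa^3$-Lipschitz.

### C.1. Proof of Lemma 2.1 and Theorem 3.2

*Proof of Lemma 2.1.* We have $\|I-P(H)H\|_{\rm op}\le1/4$ and $\|P(H)\|_{\rm op}\le5\kappa/4$. Expanding $0=\nabla_2g(x,y^*)$ around $(a,y)$ gives

$$\nabla_2g(a,y)+J^\top(x-a)=H(y-y^*)+e,\qquad\|e\|\le\Delta^2/2.$$

This proves the first bound. Let a star mark evaluation at $(x,y^*)$. Then

$$Hu-\nabla_2f(a,y)=H(u-u^*)+(H-H^*)u^*+\nabla_2f^*-\nabla_2f(a,y),$$

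$$d_x-\nabla\Phi(x)=-J(u-u^*)-(J-J^*)u^*+\nabla_1f(a,y)-\nabla_1f^*.$$

In each line, the terms after the first sum to a vector of norm at most $(\kappa+1)\Delta\le2\kappa\Delta$. Since $\|J\|_{\rm op}\le1$, the other two bounds follow. ∎

*Proof of Theorem 3.2.* Whenever (3) is evaluated, $\|x-a\|\le(T-1)\alpha\le\kappa\alpha$. If (4) holds, then $\Delta\le3\kappa\alpha$. By Lemma 2.1 and the Lipschitz bounds, the two errors after the move are at most

$$\tfrac12\kappa\alpha+9\kappa^3\alpha^2+\kappa\alpha\le2\kappa\alpha,\qquad(4+7.5+4)\kappa^3\alpha\le16\kappa^3\alpha.$$

So (4) holds throughout, and

$$\|d_x-\nabla\Phi(x)\|\le22\kappa^3\alpha=0.22\sqrt\epsilon.$$

A returned point is therefore $\epsilon$-optimal. Every move satisfies

$$\Phi(x^+)-\Phi(x)\le-(0.75-0.22)\alpha\sqrt\epsilon+4\kappa^3\alpha^2=-0.49\,\alpha\sqrt\epsilon.\tag{5}$$

Hence there are at most $205\kappa^3/\epsilon$ moves. Every outer iteration except the last makes $T$ of them. Each evaluation of (3) uses $O(\sqrt\kappa)$ Hessian-vector products and $O(1)$ other calls. The cost of initialization lies within the stated bounds. ∎

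### C.2. Proof of Theorem 3.3

Let $\rho=\sqrt\epsilon/(50\kappa)$, let $a$ be an anchor, and let $\|x-a\|\le\rho$. For every $y$, the vector

$$\nabla_2g(a,y)+\nabla^2_{21}g(a,y)(x-a)$$

is within $\rho^2/2$ of $\nabla_2g(x,y)$. Gradient descent with this vector and unit step has error recursion $e^+\le(1-\mu)e+\rho^2/2$. It reaches $\|y-y^*(x)\|\le\kappa\rho^2$ in $O(\kappa\log(\kappa/\epsilon))$ steps when $\|x\|$ is polynomial in $\kappa/\epsilon$.

For that $y$, set $\widehat\Phi(x)=f(a,y)+\langle\nabla_1f(a,y),x-a\rangle$. Then

$$|\widehat\Phi(x)-\Phi(x)|\le\tfrac12\rho^2+\kappa\rho^2+\tfrac12\kappa^2\rho^4\le2\kappa\rho^2.$$

Start at $a=0$. Evaluate $\widehat\Phi$ at $a$ and on a $(\rho^2/2)$-net of the ball of radius $\rho$ around $a$, chosen with at most $(1+4/\rho)^m$ points. If some net point has $\widehat\Phi(x)\le\widehat\Phi(a)-5\kappa\rho^2$, make it the next anchor. This lowers $\Phi$ by at least $\kappa\rho^2$, so it happens at most $2500\kappa/\epsilon$ times.

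Otherwise $\Phi\ge\Phi(a)-9\kappa\rho^2$ on the net. Since $\Phi$ is $2\kappa$-Lipschitz, on the whole ball

$$\Phi\ge\Phi(a)-10\kappa\rho^2=\Phi(a)-0.2\rho\sqrt\epsilon.$$

Now run A-NBO from $a$ with $T=\lceil\kappa\rceil$, and note that $\rho=2\kappa^2\alpha$. After $\lceil\kappa^2\rceil$ moves it would still be in the ball. By (5), it would also have lowered $\Phi$ by at least $0.245\rho\sqrt\epsilon$, which is impossible. So it returns within $1+\kappa$ outer iterations. ∎

### C.3. Gated Chains

Fix an even $C^\infty$ function $\sigma:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. We use the Leibniz bound $|FG|_j\le\sum_i\binom ji|F|_i|G|_{j-i}$, which does not depend on the dimension.

A *link* is a pair of real variables $(\xi_i,z_i)$. A smooth function $F$ of $N$ links, and possibly of a scalar $t$, is *gated* if two conditions hold:

- It depends on each $\xi_i$ only through $\sigma(\xi_i)$.
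- It satisfies $\partial_{z_i}F=0$ whenever $|\xi_i|,|z_i|\le1$.

A link with $|\xi_i|,|z_i|\le1$ can thus be replaced by $(0,0)$ without changing $F$. Sums and products of gated functions are gated. We write

$$F^\circ(z)=F\big((2,z_1,\dots,z_{N-1}),z\big)$$

for the function in which each position drives the next gate.

**Definition C.1.** Let $R\ge2$ be an integer and $M\ge1$. An *$(R,M)$-chain of length $N$* is a gated function $G(\xi,z,t)$ such that, with $h=G(\cdot,\cdot,1)$:

- (C1) $G=t\,h$ for $|t|\le1$.
- (C2) $|h|_0\le MR$ and $|G|_j\le MR^{3-j}$ for $0\le j\le3$. Also, $\partial_{z_i}G=0$ when $|z_i|\ge8R$.
- (C3) $\|\nabla h^\circ(z)\|\ge1$ when $|z_N|<2$.

The *empty chain*, with $N=0$ and $G=0$, counts as an $(R,1)$-chain for every $R$.

The next lemma joins $B$ copies of a chain. Only the smoother term $S$ grows with $B$.

**Lemma C.2.** *Let $G$ be an $(R,M)$-chain of length $N_0$, let $B\ge1$ be an integer, and put $N=B(N_0+1)$. There are gated functions $\widetilde G(\xi,z,t)$ and $S(z)$ of $N$ links with the following properties, where $\widetilde h=\widetilde G(\cdot,\cdot,1)$.*

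*(i) $\widetilde G$ satisfies (C1) and (C2) with parameters $(R,CM)$.*

*(ii) $|S|_j\le CMBR^{1-j}$ for $0\le j\le3$. Moreover, $|S|_1\le CM\sqrt B$, $\|\nabla^2S\|_{\rm op}\le CM/R$, and $\partial_{z_i}S=0$ when $|z_i|\ge8R$.*

*(iii) The function $\Psi:=\widetilde h^\circ+S$ satisfies $\|\nabla\Psi(z)\|\ge1$ when $|z_N|<2$.*

*Proof.* Divide the links into $B$ consecutive blocks. Block $b$ consists of $N_0$ links $(\xi^b,z^b)$ followed by an *exit link* $(\chi_b,e_b)$. Put $\tau_b=e_b/R$ and define

$$\varphi(\tau)=\sigma(\tau/2)^6,\qquad\pi_b=\sigma(\tau_b)\,\sigma\Big(4\sum_{b'<b}\varphi(\tau_{b'})\Big),$$

$$\ell(\chi,e)=e\,\big(1-\sigma(\chi)\sigma(e)\big),\qquad\Lambda(\chi,e,t)=t\,\sigma\Big(\frac t{\sqrt{1+e^2}}\Big)\ell(\chi,e),$$

$$\psi(\tau)=\int_0^\tau\big[\sigma(\nu/4)-\sigma(2\nu)\big]\,d\nu.$$

Let $C_0=1+\sup|\partial_\chi\ell|$, and let $C_1$ be a constant fixed below. Set

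$$\widetilde G=\sum_{b=1}^B\pi_b\,\big[C_0G(\xi^b,z^b,t)+\Lambda(\chi_b,e_b,t)\big],\qquad S=C_1MR\sum_{b=1}^B\psi(\tau_b).$$

We have $\psi'\ge0$ everywhere and $\psi'=1$ on $1\le|\tau|\le4$. Also $\psi'=0$ for $|\tau|\le1/2$ and for $|\tau|\ge8$. Since $S$ is separable, this gives (ii). Since $R\ge2$, the functions $S$, $\pi_b$ and $\Lambda$ are gated, and hence so is $\widetilde G$.

*Proof of (i).* For $|t|\le1$ we have $\Lambda=t\ell$, which gives (C1).

On the closed support of $\pi_b$ we have $|\tau_b|\le2$ and $\sum_{b'<b}\varphi(\tau_{b'})\le1/2$. The latter forces $|\tau_{b'}|>2$ for all $b'<b$. So the selectors $\pi_b$ have disjoint closed supports.

For $j\le3$ we have $|\varphi^{(j)}|\le C\sqrt\varphi$. The derivative tensors of $\sum_{b'<b}\varphi(\tau_{b'})$ in $\tau$ are diagonal, so their squared norms are at most $C\sum_{b'<b}\varphi(\tau_{b'})$. This is at most $C$ on the support of $\pi_b$. The chain rule gives $|\pi_b|_j\le CR^{-j}$, uniformly in $B$.

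Next consider $(e_0,e,t)\mapsto te\,\sigma\big(t/\sqrt{e_0^2+e^2}\big)$, extended by zero on the $t$-axis. It is smooth away from the origin and positively homogeneous of degree 2. Its $j$th derivatives are therefore at most $C\|(e_0,e,t)\|^{2-j}$. On its support with $e_0=1$, that norm lies between 1 and $C(1+|e|)$.

The remaining factor $1-\sigma(\chi)\sigma(e)$ of $\Lambda$ has bounded derivatives and equals 1 for $|e|\ge2$. Hence $\|\nabla^j\Lambda\|\le CR^{3-j}$ for $|e|\le2R$ and $j\le3$.

Disjointness and the Leibniz bound now give $|\widetilde G|_j\le CMR^{3-j}$ and $|\widetilde h|_0\le C_0MR+2R$. If $|e_b|\ge8R$, then $\pi_b$ vanishes nearby and the other selectors are locally constant in $e_b$. Together with (C2) for $G$, this gives the last part of (C2).

*Proof of (iii).* Suppose first that $1\le|\tau_b|\le4$ for some $b$. Then $\partial_{e_b}S=C_1M$. The variable $e_b$ enters $\widetilde h^\circ$ through the selectors, through $\ell(\chi_b,e_b)$, and as the first gate of block $b+1$. The last of these contributes nothing, because $|e_b|>2R$ on the support of $\pi_{b+1}$. Thus

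$$|\partial_{e_b}\widetilde h^\circ|\le CR^{-1}\cdot CMR+C\le C'M$$

for an absolute constant $C'$ independent of $C_1$. Taking $C_1=C'+1$ gives $\partial_{e_b}\Psi\ge1$.

Suppose now that no $|\tau_b|$ lies in $[1,4]$. Since $|z_N|<2$, we have $|\tau_B|<1$. Let $b$ be the first block with $|\tau_b|<1$. Near $z$, the selector $\pi_b$ equals 1, the other selectors vanish, and the first gate of block $b$ has absolute value at least 2. So, locally,

$$\Psi=C_0h^\circ(z^b)+\ell(\chi_b,e_b)+S.$$

If $|\chi_b|\ge2$, which is always so when $N_0=0$, then $\partial_{e_b}\Psi=1+\partial_{e_b}S\ge1$. Otherwise $\chi_b=z^b_{N_0}$ has absolute value below 2. By (C3), the gradient in $z^b$ then has norm at least $C_0-\sup|\partial_\chi\ell|=1$. ∎

**Lemma C.3.** *For every integer $k\ge2$ there is a $(k,M)$-chain with length in $[k,k^3)$ and $M\le C(\log_2k)^C$.*

*Proof.* Given an $(R,M)$-chain of length $N_0$, apply Lemma C.2 with $B=R$ and put

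$$G^+=\widetilde G+t\,\sigma(t/R)\,S.$$

This function is gated and satisfies (C1) with $h^+=\widetilde h+S$. Lemma C.2(iii) gives (C3). Since $|S|_j\le CMR^{2-j}$ and $|t\sigma(t/R)|_j\le CR^{1-j}$, we obtain

$$|G^+|_j\le CMR^{3-j},\qquad|h^+|_0\le CMR^2.$$

So $G^+$ is a $(k,CM)$-chain of length $R(N_0+1)$ whenever $R\le k$ and $R^2\le4k$.

For $k=2$, start from the empty chain with $R=2$. For $k\ge3$, use induction with $R=\lceil\sqrt k\rceil<k$. The resulting length lies in $[R^2,R^4]\subset[k,k^3)$.

If $k\le2^{2^l}$, then $R\le2^{2^{l-1}}$. The recursion therefore has at most $2+\log_2\log_2k$ levels, and each multiplies $M$ by an absolute constant. ∎

### C.4. The Hard Problems

Put $k=\lfloor\kappa/8\rfloor\ge2$. For the three parts of Theorem 3.4, we apply Lemma C.2 with the following data.

| Case | Input chain | $R$ | $\delta$ | $B$ |
|---|---|---|---|---|
| (a) | Lemma C.3 | $k$ | $10\sqrt\epsilon/k$ | $\lfloor c_2/(\delta M)^2\rfloor$ |
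| (b) | empty, $M=1$ | $k$ | $10\sqrt\epsilon/k$ | $\lfloor c_2/\delta^2\rfloor$ |
| (c) | empty, $M=1$ | $2$ | $10\sqrt\epsilon$ | $\lfloor c_2k/\delta^2\rfloor$ |

In all cases let $\lambda=C_2\delta M/k$. We choose $C_2$ large first and $c_2$ small next. The hypotheses on $\epsilon$ then let us take $\beta:=10M\sqrt\epsilon$ below any absolute constant.

The number of links $N$ is at least $c\kappa^3/(M^2\epsilon)$, $c\kappa^2/\epsilon$ and $c\kappa/\epsilon$, respectively. So $K<N$ in each case if the constant in the theorem is large.

The numbers $k,M,B,N$ are at most a fixed power of $\kappa/\epsilon$. By the hypothesis on $m$, we may assume that $m^{1/12}$ exceeds any fixed polynomial in them.

**Coordinates.** Let $\theta_1,\dots,\theta_N\in\mathbb R^m$ be orthonormal, and let $O$ be an $m\times m$ orthogonal matrix. Write $y=(w,s)$ with $s\in\mathbb R$, and set $(\bar x,\bar w,t)=(x,w,s)/\lambda$. Put $\xi_1=2$ and define the other link variables as follows.

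| Case | $w$ | $Qx$ | $z_i$ | $\xi_{i+1}$ |
|---|---|---|---|---|
| (a) | $(w_1,w_2)\in\mathbb R^{2m}$ | $(x,Ox)$ | $\langle\theta_i,\bar w_1\rangle$ | $\langle O\theta_i,\bar w_2\rangle$ |
| (b) | $w_1\in\mathbb R^m$ | $x$ | $\langle\theta_i,\bar w_1\rangle$ | $\langle\theta_i,\bar x\rangle$ |
| (c) | absent | unused | $\langle\theta_i,\bar x\rangle$ | $\langle\theta_i,\bar x\rangle$ |

To handle queries of large norm, let $D=m^{1/3}$ and

$$\omega=\sigma\Big(\frac{\|\bar x\|^2+\|\bar w\|^2}{D^2}\Big),\qquad W(\eta)=\tfrac12\sqrt{k^2+\|\eta\|^2}.$$

In the scaled variables, $|\omega|_1\le C/D$, $|\omega|_2\le C\sqrt m/D^2$ and $|\omega|_3\le C\sqrt m/D^3$. All three are at most $Cm^{-1/6}$. Multiplication by $\omega$ therefore preserves the norm bounds of Lemma C.2 up to constants. Also $|W|_1\le1/2$ and $\|\nabla^2W\|_{\rm op}\le1/(2k)$.

**Objectives.** In cases (a) and (b), put $\widehat G=\omega\widetilde G$, $\widehat h=\omega\widetilde h$ and $E=2\delta\widehat G-\delta^2\widehat h^2$, regarded as functions of the scaled variables. Define

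$$\begin{aligned}
g&=\mu\big(\|w\|^2-2k\langle Qx,w\rangle+s^2-\lambda^2E\big),\\
f&=\tfrac12\big(s+\lambda\delta\,[\omega S+W(\bar w_1)]\big).
\end{aligned}\tag{6}$$

In case (c), put $A(x)=\lambda\delta\,\omega\,(\widetilde h+S)$ and $\phi(s)=s\sigma(s)$. Define

$$g=\mu\big(s^2-2\phi(s)A(x)\big),\qquad f=\tfrac12\big(s+\lambda\delta W(\bar x)\big).\tag{7}$$

Finally, let $\eta=k\bar x$ in cases (a) and (b), and $\eta=\bar x$ in case (c).

**Lemma C.4.** *These problems satisfy Assumption 3.1. Moreover, $\nabla\Phi(x)=5\sqrt\epsilon\,\nabla F(\eta)$, where, for some $\gamma\in[1,3]$,*

$$F(\eta)=\sigma(\gamma\|\eta\|^2/D^2)\,\Psi\big(\langle\theta_1,\eta\rangle,\dots,\langle\theta_N,\eta\rangle\big)+W(\eta).$$

*Proof. Cases (a) and (b).* The nonconstant link variables are orthonormal linear forms in $(\bar x,\bar w)$. Hence $|\widehat G|_j\le CMk^{3-j}$ and $|\widehat h|_0\le CMk$.

Since $\widehat h=\partial_t\widehat G|_{t=0}=\widehat G|_{t=1}$, we also have $|\widehat h|_1\le CMk$ and $|\widehat h|_2,|\widehat h|_3\le CM$. As $\delta Mk=\beta$, this gives

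$$|E|_2\le C(\beta+\beta^2)\le1,\qquad|E|_3\le C\delta M(1+\beta).$$

It follows that $\nabla^2_{22}g\succeq\mu I$, and in the original variables

$$\|\nabla^2g\|_{\rm op}\le3\mu+2\sqrt2\,\mu k\le1,\qquad|g|_3=\frac\mu\lambda|E|_3\le\frac C{C_2}\le1.$$

Lemma C.2(ii) gives

$$\|\nabla^2f\|_{\rm op}\le\frac{C\delta M}{\lambda k}\le1,\qquad\|\nabla f\|\le\tfrac12\big(1+C\delta M\sqrt B\big)\le1.$$

For $|t|<1$, (C1) gives $s^2-\lambda^2E=\lambda^2(t-\delta\widehat h)^2$. Also $\delta|\widehat h|_0\le C\beta<1$. So $\nabla_2g$ vanishes at $w=kQx$, $t=\delta\widehat h$, and this point is $y^*(x)$. In particular, $\|y^*(0)\|\le\lambda=C_2\beta/k^2\le1$.

At $y^*(x)$ we have $z_i=\langle\theta_i,\eta\rangle$. In case (a), $\xi_{i+1}=z_i$, so $\widetilde h=\widetilde h^\circ$ there. In case (b), $\xi_{i+1}=z_i/k$. This gate matters only on the support of $\pi_{i+1}$, where $|z_i|>2k$ and $\sigma(z_i/k)=\sigma(z_i)=0$. So again $\widetilde h=\widetilde h^\circ$.

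Therefore $\Phi(x)=\frac12\lambda\delta F(\eta)$, with $\gamma=2+k^{-2}$ in (a) and $\gamma=1+k^{-2}$ in (b). This gives the gradient formula. Since $W$ is minimized at 0,

$$\Phi(0)-\inf\Phi\le\lambda\delta|\Psi|_0\le C\lambda\delta MkB\le CC_2c_2\le1.$$

*Case (c).* Here $|\Psi|_0\le CB$, $|\Psi|_1\le C\sqrt B$ and $\|\nabla^2\Psi\|_{\rm op}\le C$. Thus

$$|A|_0\le CC_2c_2,\qquad\mu|A|_1\le C\sqrt{c_2},\qquad\mu\|\nabla^2A\|_{\rm op}\le C/C_2,$$

and all three can be made as small as we wish. The Hessian blocks are

$$\nabla^2_{22}g=2\mu(1-\phi''A),\qquad\nabla^2_{12}g=-2\mu\phi'\nabla A,\qquad\nabla^2_{11}g=-2\mu\phi\nabla^2A.$$

The first is a scalar and the second is a vector, so Assumption 3.1(a),(b) follow from the three bounds. The bounds on $W$ give Assumption 3.1(c).

The minimizer is $s=A(x)$. Hence $\Phi=\frac12\lambda\delta F(\bar x)$ with $\gamma=1$, which gives the gradient formula. Both the initial gap and $|y^*(0)|$ are at most $|A|_0\le1$. ∎

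**Lemma C.5.** *If $x$ is $\epsilon$-optimal, then $\|\eta\|\le D/2$ and $|\langle\theta_N,\eta\rangle|\ge2$.*

*Proof.* By Lemma C.4, it suffices to show that $\|\nabla F\|\ge1/4$ at all other points. If $\|\eta\|\le D/2$, the cutoff equals 1 nearby. If also $|\langle\theta_N,\eta\rangle|<2$, Lemma C.2(iii) gives $\|\nabla F\|\ge1-1/2$.

Now let $\|\eta\|>D/2\ge2k$. The radial derivative of $W$ is at least $0.4$. Since $\partial_i\Psi=0$ when $|z_i|\ge8k$, we have $|\langle z,\nabla\Psi(z)\rangle|\le8k\sqrt N|\Psi|_1$. The radial derivative of the first term of $F$ is therefore at most

$$\frac CD\big(|\Psi|_0+k\sqrt N|\Psi|_1\big)\le0.1$$

in absolute value. ∎

### C.5. Proof of Theorem 3.4

Draw the frame $(\theta_i)$ and the matrix $O$ independently and uniformly, and fix the seed of the algorithm. We show that the algorithm fails with probability at least $4/5$. Averaging over the seed then yields one fixed problem with the same property.

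**A simulated run.** The *$r$-truncated problem* is obtained from (6) or (7) by replacing $(\xi_i,z_i)$ with $(0,0)$ for all $i>r$. It depends only on $\theta_1,\dots,\theta_r$ and $O$.

Call a point *$r$-blind* if $\|(\bar x,\bar w)\|>2D$, or if $|\xi_i|,|z_i|<1$ for all $i>r$. Near an $r$-blind point the true and truncated problems coincide. In the first situation this is because $\omega=0$, and in the second because the functions are gated.

Simulate the algorithm by answering the queries of outer iteration $r$ from the $r$-truncated problem. If, for each $r$, all these queries are $r$-blind, then the simulated and real runs agree by induction on the queries. From now on we study the simulated run.

**Directions not yet used.** Given $O$, the run has the following dependencies:

- The anchor $a^r$ depends only on $\theta_1,\dots,\theta_{r-1}$.
- The queries of iteration $r$ depend only on $\theta_1,\dots,\theta_r$.
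- The output depends only on $\theta_1,\dots,\theta_{N-1}$, since $K<N$.

Given $O$ and its predecessors, $\theta_i$ is uniform on the unit sphere of a subspace of dimension $m'\ge m/2$. For a fixed unit vector $e$, the spherical cap bound gives $\Pr(|\langle\theta_i,e\rangle|\ge\tau)\le2\exp(-m'\tau^2/2)$ (Ball, 1997). So for any vector $p$ determined by $O,\theta_1,\dots,\theta_{i-1}$,

$$\Pr\big(\|p\|\le2D\text{ and }|\langle\theta_i,p\rangle|\ge1\big)\le2\exp(-m^{1/3}/16).\tag{8}$$

Apply (8) to the following pairs:

- $p=a^r/\lambda$, with each $i\ge r$.
- In cases (a) and (b), $p=\bar w_1$ for each query of iteration $r$, with each $i>r$.
- In case (a), $p=O^\top\bar w_2$ for each query of iteration $r$, with each $i>r$.
- The vector $p=\eta$ of the output, with $i=N$.

There are at most $N(N+2q+1)$ pairs in cases (a) and (b), and at most $N^2+1$ in case (c). With probability at least $9/10$, none of the events in (8) occurs.

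In that case the output is not $\epsilon$-optimal, by Lemma C.5. Moreover, each query of iteration $r$ with $\|(\bar x,\bar w)\|\le2D$ meets every condition for being $r$-blind, except possibly $|\xi_{r+1}|<1$.

**Cases (b) and (c).** Here $\xi_{r+1}=\langle\theta_r,a^{r'}/\lambda\rangle$ for some $r'\le r$. The first family of pairs covers this, so these cases are proved.

**Case (a).** Here $\xi_{r+1}=\langle\theta_r,O^\top\bar w_2\rangle$, and the algorithm may already know $\theta_r$. We show that it cannot find $O\theta_r$.

In the $r$-truncated problem, $O$ appears only through $O\theta_1,\dots,O\theta_{r-1}$ and the term $\langle Ox,w_2\rangle$. Consider a one-sided query with direction $v=(v_1,v_2,v_3)$. The contribution of that term to the answer is determined by the query together with $Ox$, $O^\top w_2$ and $O^\top v_2$.

The simulation therefore needs only these products with $O$:

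- At the start of iteration $r$, it computes $Oa^r$ and, if $r\ge2$, $O\theta_{r-1}$.
- For each query, it computes $O^\top w_2$ and $O^\top v_2$.

Let $\mathcal V$ be the span of the inputs of $O$ and the outputs of $O^\top$ so far, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Its dimension is at most $q':=2N+2q\le4m^{1/4}\le m/2$.

Just before the first query of iteration $r$, the space $\mathcal V$ is determined by $O,\theta_1,\dots,\theta_{r-1}$. At that time, therefore, $\mathbb E\|\Pi\theta_r\|^2\le2q'/m$.

We now use a standard consequence of the invariance of Haar measure (see, e.g., Rangan et al., 2019). Conditionally on independent side information and on adaptively chosen products with $O$ and $O^\top$, the restriction of $O$ to $\mathcal V^\perp$ is a uniform isometry onto $(O\mathcal V)^\perp$.

Take the whole frame as the side information. Each product with $O^\top$ then adds at most one new direction to $\mathcal V$, and this direction is uniform on the unit sphere of $\mathcal V^\perp$. It raises $\|\Pi\theta_r\|^2$ by at most $2/m$ in expectation. Only such products occur during the queries of iteration $r$. At the end of that iteration,

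$$\mathbb E\|\Pi\theta_r\|^2\le4q'/m.$$

At that time $O^\top\bar w_2\in\mathcal V$ for every query of iteration $r$. If $\|\bar w_2\|\le2D$, it follows that $|\xi_{r+1}|\le2D\|\Pi\theta_r\|$. By Markov's inequality and a union bound over $r$, the probability that some such query has $|\xi_{r+1}|\ge1$ is at most

$$N\cdot4D^2\cdot\frac{4q'}m\le64Nm^{-1/12}\le\frac1{10}.$$

So, with probability at least $4/5$, the real run equals the simulated run and its output is not $\epsilon$-optimal. ∎
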